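# A Logarithmic Law for Multi-Level Task Grouping with Fixed Fusion Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The MeTaG method of Han and Zhang learns task groups by writing the $d\times m$ parameter matrix as a sum of $H$ components and fusing the columns of each. We determine how much these levels can help when each may use an arbitrary weighted graph on the tasks, chosen before the responses are seen. Suppose that the designs are well conditioned and that the $m$ tasks are assigned uniformly at random to $K$ equidistant, well-separated centers. For large $m$, the smallest risk of an $H$-level estimator is of order
$$\sigma^2md\,\frac{\log K}{\log (KH)},$$
as long as this quantity is at least $\sigma^2K\max(m,d)$. Single-task learning has risk of order $\sigma^2md$, so the possible gain is logarithmic in $H$. An explicit union of paths in each level attains it. For two groups and orthonormal designs, we also show that subexponentially many levels cannot recover the groups by exact fusion below separation of order $\sigma\sqrt d$, whereas $2^m$ levels succeed at separation of order $\sigma\sqrt{d/m+\log m}$.

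## Introduction

Multi-task learning (MTL) fits related tasks together so that each benefits from the data of the others (Caruana 1997). The benefit can be large when the tasks form a few groups. With $m$ tasks, $d$ orthonormal features and noise variance $\sigma^2$, separate least squares has total risk $\sigma^2md$. Matrices with $K$ task groups lie in a union of $K^m$ subspaces of dimension at most $Kd$, so least squares over that union has risk $O(\sigma^2(Kd+m\log K))$.

Several methods replace the search over groupings by a convex problem. For example, Jacob, Bach, and Vert (2008) relax a clustering objective, and Zhong and Kwok (2012) fuse the tasks feature by feature. Han and Zhang (2015) propose the Multi-Level Task Grouping (MeTaG) method, which sums $H$ component matrices and penalizes the Euclidean distances between the columns of each.

However, the error bound proved for MeTaG scales with $\sigma^2md$, as if nothing were shared. This could be due to the analysis, to the equal weights on all pairs of tasks, or to the multi-level architecture itself. We know of no result on the best error that a given number of levels allows.

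In this paper, we give every level arbitrary fixed weights and assign the tasks to groups uniformly at random. We prove three results.

1. If the centers are well separated and their distances are comparable, the error is at least of order $\sigma^2md\log K/\log(KH)$. This holds for all normalized designs of bounded operator norm, even if an oracle selects among exponentially many weightings.
2. For well-conditioned designs, explicit weights attain this order up to an additive $\sigma^2K(m+d)$. This holds for every $K$ when the centers are equidistant, and for arbitrary centers when $K$ is fixed.
3. For two groups and orthonormal designs, exact fusion into the true groups requires separation of order $\sigma\sqrt d$ and forces error of order at least $\sigma^2md$, unless $H$ is exponential in $m$.

**Notations:** $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. The $i$th column of $W$ is $w_i$, the indicator vector of a set $S$ is $\mathbf 1_S$, and $P_V$ is the orthogonal projector onto $V$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

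## The Multi-Level Fusion Model

Task $i$ has a fixed design $X_i\in\mathbb R^{n\times d}$ and a response $y_i\in\mathbb R^n$. Given weights $a_{h,ij}\ge0$, define
$$\Omega_h(W)=\sum_{i<j}a_{h,ij}\|w_i-w_j\|,\qquad R(W)=\min_{W_1+\dots+W_H=W}\ \sum_{h=1}^H\Omega_h(W_h).\tag{1}$$
We call the seminorm $R$ an *$H$-level penalty*, and we study
$$\hat W\in\arg\min_W\ \frac12\sum_{i=1}^m\|y_i-X_iw_i\|^2+R(W).\tag{2}$$
Both minima are attained, since each objective is a coercive function of a linear image of $(W_1,\dots,W_H)$.

Up to scaling, MeTaG is the case $a_{h,ij}=\lambda_h$. The following elementary fact explains why we let the levels have different graphs.

**Proposition 1** *If $\Omega_h=\lambda_h\Omega$ with $\lambda_1>\dots>\lambda_H>0$, then $R=\lambda_H\Omega$, and every optimal decomposition has $\Omega(W_h)=0$ for $h<H$.*

Indeed, the triangle inequality gives $\sum_h\lambda_h\Omega(W_h)\ge\lambda_H\Omega(W)+\sum_{h<H}(\lambda_h-\lambda_H)\Omega(W_h)$, and putting all of $W$ in level $H$ costs $\lambda_H\Omega(W)$. Thus an exact minimizer of the MeTaG objective is a single-level estimator.

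Let $B(R)=\{Z:\langle Z,W\rangle\le R(W)\text{ for all }W\}$. For an edge $e=(i,j)$, let $\delta_e=\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$. Then
$$B(R)=\bigcap_hB(\Omega_h),\qquad B(\Omega_h)=\Big\{\sum_ea_{h,e}f_e\delta_e^T:\ f_e\in\mathbb R^d,\ \|f_e\|\le1\Big\}.\tag{3}$$
Every $Z\in B(R)$ satisfies $Z\mathbf 1=0$. The subdifferential $\partial R(W)$ consists of the $Z\in B(R)$ with $\langle Z,W\rangle=R(W)$.

## Construction of the Levels

Split the tasks into at most $m/r$ blocks with sizes in $[r,2r)$. For a block of size $b$, we specify a family $\mathcal F$ of subsets and a function $\psi$. Each $S\in\mathcal F$ gives a path that visits $S$ first and then the rest of the block, with weight $\psi(j)$ on its $j$th edge. A block with one task has no edges.

Repeating a level does not change $R$, so we repeat paths until each block has $H$ of them. Level $h$ is the union of the $h$th paths of all the blocks. Problem (2) then separates over the blocks.

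Put $\tau=4\sigma\sqrt{\kappa d}$, where $\sigma$ and $\kappa$ are the noise level and the design bound of the next section. We use two choices.

**Construction A.** Let $r=\min\{m,d,\lfloor\log_4H\rfloor\}$, let $\mathcal F$ consist of all nonempty proper subsets, and let
$$\psi(x)^2=2K\tau^2x(b-x)/b.$$

**Construction B**, for $K\ge1536$. Let $t=\lfloor\min\{\log H/(8\log K),\,m/K,\,d/K\}\rfloor$ and $r=Kt$. Let $\mathcal F$ consist of the nonempty subsets of size at most $4t$, and let
$$\psi(x)^2=\lambda^2\big(x^2+tx\max\{1,x/(4t)\}\big),\qquad\lambda^2=\tau^2/t.$$

If $r=0$, we use the zero penalty. Both constructions fit into $H$ levels: $|\mathcal F|\le4^r\le H$ in A, and $|\mathcal F|\le(eb/(4t))^{4t}\le K^{8t}\le H$ in B. In both, $b\le2d$.

**Proposition 2** *In each block, $R(u\mathbf 1_S^T)\le\psi(|S|)\|u\|$ for all $u$ and $S$, and*
$$B(R)=\{Z:\ Z\mathbf 1=0,\ \|Z\mathbf 1_S\|\le\psi(|S|)\text{ for all }S\}.$$
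*For Construction A, this remains true for any block size and any positive multiple of $\psi$.*

This proposition and the theorems below are proved in the Appendix.

## Theoretical Analysis

We assume $y_i=X_iw_i^*+\epsilon_i$ with independent $\epsilon_i\sim\mathcal N(0,\sigma^2I_n)$.

**Assumption 1** *The columns of each $X_i$ have unit norm, and $X_i^TX_i\preceq\kappa I$. There are $K\ge2$ fixed distinct centers $u_1,\dots,u_K\in\mathbb R^d$, and $w_i^*=u_{\ell_i}$. The labels $\ell_i$ are uniform on $\{1,\dots,K\}$ and independent of each other and of the noise.*

Let $\rho$ and $\alpha\rho$ be the smallest and largest distances between centers, so that $\alpha=1$ means equidistant centers. Define
$$\gamma=\frac{\log K}{\log(KH)}.$$
A *fixed* penalty may depend on the designs, the centers and $\sigma$, but not on the labels or the noise. Probabilities and expectations are over both the labels and the noise.

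**Theorem 1** *Let Assumption 1 hold with $m\ge64$ and $\rho\ge\sigma\sqrt d$. Fix $H$-level penalties $R_1,\dots,R_L$. With probability at least*
$$1-L\big(K^{-m/256}+e^{-md/(200\kappa)}\big)-2e^{-c\gamma md/(\kappa\alpha^4)},$$
*every solution of (2), for every penalty $R$ with $R_l\le R\le2R_l$ for some $l$, satisfies*
$$\|\hat W-W^*\|^2\ge\frac{c}{\kappa^2\alpha^4}\,\gamma\sigma^2md.$$

**Theorem 2** *Let Assumption 1 hold, and suppose also that $X_i^TX_i\succeq\kappa^{-1}I$.*

*(a) For arbitrary centers, Construction A gives*
$$\mathbb E\|\hat W-W^*\|^2\le C\kappa^3K^2\sigma^2\Big(\frac{md}{\log(2H)}+m+d\Big).$$

*(b) For equidistant centers, Construction B (or A, if $K<1536$) gives*
$$\mathbb E\|\hat W-W^*\|^2\le C\kappa^3\sigma^2\big(\gamma md+K(m+d)\big).$$

If $\gamma\ge K/\min(m,d)$, then $\gamma md\ge K(m+d)/2$. In that range, for $L=\alpha=1$ and large $m$, the probability in Theorem 1 exceeds $1/2$. The two theorems therefore match.

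**Corollary 1** *In the setting of Theorem 2(b), suppose that $\rho\ge\sigma\sqrt d$, that $\gamma\ge K/\min(m,d)$, and that $m$ exceeds a constant depending on $\kappa$. Then, up to factors depending only on $\kappa$,*
$$\inf_{\text{fixed }H\text{-level }R}\ \mathbb E\|\hat W-W^*\|^2\ \asymp\ \sigma^2md\,\frac{\log K}{\log(KH)}.$$

**Remark 1** At the smallest regularization parameters they allow, the prediction bound (15) of Han and Zhang (2015) is $4\sigma^2(md+\delta)$ times a restricted eigenvalue factor, where $\delta$ is their confidence parameter. For orthonormal designs, prediction error equals parameter error. Proposition 1 and Theorem 1 with $H=1$ then show that the order $\sigma^2md$ cannot be improved for MeTaG, even with two groups. Different graphs in different levels do improve it. For two groups, however, risk $O(\sigma^2(m+d))$ requires $\log(2H)\gtrsim\min(m,d)$, and this also suffices.

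**Remark 2** Theorem 1 allows the penalty to be selected from $e^{cm/\kappa}$ candidates by validation, or even with knowledge of $W^*$. It also covers continuous tuning. If the multiplier of each level ranges over $[\lambda_{\min},\lambda_{\max}]$, a dyadic grid gives $L\le(1+\log_2(\lambda_{\max}/\lambda_{\min}))^H$.

We next consider the groups themselves. We say that $\hat W$ *fuses correctly* if $\hat w_i=\hat w_j$ holds exactly when $\ell_i=\ell_j$.

**Theorem 3** *Let Assumption 1 hold with $K=2$, $X_i^TX_i=I$, $d\ge2$ and $m\ge C$.*

*(a) Fix an $H$-level penalty. Outside an event of probability at most $He^{-cm}$, if $\hat W$ fuses correctly, then both $\rho^2\ge c\sigma^2d$ and $\|\hat W-W^*\|^2\ge c\sigma^2md$.*

*(b) There is a penalty with at most $2^m$ levels, depending only on $m,d,\sigma$, for which $\hat W$ fuses correctly with probability at least $1-C/m$ whenever $\rho^2\ge C\sigma^2(d/m+\log m)$.*

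**Remark 3** In this setting, with subexponentially many levels, an estimate that enjoys an unbounded gain over single-task learning cannot also fuse correctly. Theorem 3 concerns exact equality of columns. It does not restrict a later thresholding step, such as the one analyzed by Han and Zhang.

## Related Work

For $H=1$, problem (2) is a network lasso (Hallac, Leskovec, and Boyd 2015), and for orthonormal designs it is convex clustering (Hocking et al. 2011). Tan and Witten (2015) prove upper bounds for convex clustering, and Dunlap and Mourrat (2021) show that its unweighted form fails to separate nearby balls. Li and Li (2026) obtain minimax rates for entrywise fusion in terms of the number of exceptional coefficients, which is of order $md$ for balanced groups whose centers differ in every feature.

The closest lower bounds we know are those of Tian, Li, and Avella Medina (2026). They mainly treat contaminated tasks, but also show that a class of two-component decompositions can be limited to the single-task rate. None of these works optimizes over the graphs of $H$ levels or determines the dependence on $H$. Methods that optimize over group assignments, such as that of Duan and Wang (2023), lie outside our class and can attain oracle rates.

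Our proofs use several earlier ideas. The split between a penalty too weak to remove noise and one strong enough to cause bias follows Bellec (2018). The logarithm is analogous to the factor $\log(N/m)$ in volume bounds for polytopes with $N$ vertices in $\mathbb R^m$ (Carl and Pajor 1988). We obtain it through orthogonal matching pursuit (Pati, Rezaiifar, and Krishnaprasad 1993). Bounding the error by a distance to the subdifferential is standard (Oymak and Hassibi 2016), and one component per subset of tasks appears in Jawanpuria and Nath (2012).

## Conclusion and Future Work

We showed that, in the setting of Corollary 1, the best $H$ levels of fixed-weight fusion improve on single-task learning by a factor of order $\log(KH)/\log K$. The lower bounds do not cover refitting, or weights computed freely from the responses. For general centers, the sharp dependence on $K$ remains open, as does the rate for highly unequal group sizes.

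## Appendix: Proofs

Let $\Xi$ have columns $X_i^T\epsilon_i$, let $\Delta=\hat W-W^*$, and let $\mathcal G$ be the operator that multiplies the $i$th column by $X_i^TX_i$. The optimality condition for (2) is
$$\hat Z:=\Xi-\mathcal G\Delta\in\partial R(\hat W).\tag{4}$$
We have $\mathbb E\,\Xi^T\Xi=\sigma^2dI$. Moreover, $\Xi$ is the image of a standard Gaussian vector under a linear map of norm at most $\sigma\sqrt{\min(\kappa,d)}$. By the Gaussian Poincaré and concentration inequalities, a 1-Lipschitz function of $\Xi$ has variance at most $\sigma^2d$, and each of its tails at distance $s$ from the mean has probability at most $e^{-s^2/(2\kappa\sigma^2)}$.

We use special cases of two published theorems.

**Sparsification** (Batson, Spielman, and Srivastava 2012). Every weighted graph on $m$ vertices with Laplacian $\Lambda$ has a reweighted subgraph with at most $4m$ edges whose Laplacian satisfies $\Lambda\preceq\Lambda'\preceq9\Lambda$.

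**Restricted invertibility** (Spielman and Srivastava 2012, Theorem 2 with $\epsilon=1/2$). If $P$ is an orthogonal projector on $\mathbb R^m$ of rank at least $m/2$, there is a set $\mathcal I$ of at least $\lfloor m/8\rfloor$ coordinates such that $\|Px\|^2\ge\|x\|^2/8$ for all $x$ supported on $\mathcal I$.

### Proof of Theorem 1

The first lemma shows that a dual ball which nearly contains the noise also contains a large set described by one constraint per edge.

**Lemma 1** *Suppose that the levels of $R$ have at most $N$ edges in total and that $\mathbb E\operatorname{dist}(\Xi,B(R))^2\le\sigma^2md/16$. Then there are a deterministic subspace $V_0\ni\mathbf 1$ of $\mathbb R^m$ with $\dim V_0\le m/4$, and deterministic vectors $v_1,\dots,v_N$ of norm at most one, such that*
$$QP_{V_0}=0\ \text{ and }\ \max_j\|Qv_j\|\le\sigma\sqrt d/2\quad\Longrightarrow\quad Q\in B(R).$$

*Proof.* For any random $f\in\mathbb R^d$, applying Cauchy–Schwarz to $\mathbb E\langle\Xi x,f\rangle$ for unit vectors $x$ gives
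$$\|\mathbb E\,\Xi^Tf\|^2\le\sigma^2d\,\mathbb E\|f\|^2.\tag{5}$$
Let $Z$ be the projection of $\Xi$ onto $B(R)$, and set $M=\mathbb E[\Xi^TZ]/(\sigma^2d)$. Applying (5) to the columns of $\Xi-Z$ gives $\|I-M\|^2\le m/16$.

Let $V_0$ be spanned by the right singular vectors of $M$ with singular value below $1/2$. Each contributes more than $1/4$ to $\|I-M\|^2$, so $\dim V_0\le m/4$. Since $M\mathbf 1=0$, we have $\mathbf 1\in V_0$. Inverting the other singular values gives a matrix $D$ with $DM=I-P_{V_0}$ and $\|D\|_{\rm op}\le2$.

For each $h$, use (3) to write $Z=\sum_ea_{h,e}f_{h,e}\delta_e^T$ with $\|f_{h,e}\|\le1$. We take the representation of least norm, which is measurable. Define
$$v_{h,e}=\frac{D\,\mathbb E[\Xi^Tf_{h,e}]}{2\sigma\sqrt d}.$$
By (5), $\|v_{h,e}\|\le1$. If $QP_{V_0}=0$, then for every $h$,
$$Q=QDM=\sum_ea_{h,e}\,\frac{2Qv_{h,e}}{\sigma\sqrt d}\,\delta_e^T.$$
The conclusion follows from (3). ∎

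**Lemma 2** *If $m\ge64$ and $V\subset\mathbb R^m$ is a fixed subspace with $\dim V\le m/2$, then*
$$\Pr\big(\|W^*(I-P_V)\|^2\le2^{-11}\rho^2m\big)\le K^{-m/128}.$$

*Proof.* Apply restricted invertibility to $I-P_V$, obtaining $\mathcal I$ of size $p\ge m/16$. Condition on the labels outside $\mathcal I$. Suppose that two completions $W$ and $W'$ both lie in the event and differ in $j$ labels. Applying the invertibility bound row by row gives
$$j\rho^2/8\le\|(W-W')(I-P_V)\|^2\le2^{-9}\rho^2m,$$
so $j\le m/64\le p/4$.

Hence, if the event is nonempty, it forces agreement with one fixed labeling in at least $3p/4$ positions of $\mathcal I$. The number $\chi$ of agreements satisfies $\mathbb EK^\chi=(2-1/K)^p\le K^{3p/5}$. By Markov's inequality, the probability is at most $K^{-3p/20}\le K^{-m/128}$. ∎

**Lemma 3** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge64$ and fix an $H$-level penalty $R$. Except with probability $K^{-m/256}+e^{-md/(200\kappa)}$, at least one of the following holds:*

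*(i) $\operatorname{dist}(\Xi,2B(R))\ge\sigma\sqrt{md}/10$;*

*(ii) $R(W)\ge c_0\alpha^{-1}\sigma\rho m\sqrt{\gamma d}$ for all $W$ with $\|W-W^*\|\le\rho\sqrt m/100$.*

*Proof.* **Step 1: reduce the number of edges.** Sparsify each level and double its weights. Testing the Laplacians on indicator vectors shows that each cut weight is multiplied by a factor in $[2,18]$. The same comparison holds for scalar fusion penalties, by integration over level sets. It extends to vectors because $\|w\|=\sqrt{\pi/2}\,\mathbb E|\langle g,w\rangle|$ for a standard Gaussian $g$. We obtain a penalty $\tilde R$ with at most $N=4mH$ edges and $2R\le\tilde R\le18R$. In particular, $2B(R)\subset B(\tilde R)$.

Suppose that $\mathbb E\operatorname{dist}(\Xi,B(\tilde R))^2>\sigma^2md/16$. This distance has variance at most $\sigma^2md/64$, so its mean is at least $\sigma\sqrt{md}/5$, and concentration gives (i). Otherwise, apply Lemma 1 to $\tilde R$ and continue.

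**Step 2: no small set of the vectors $v_j$ explains $W^*$.** Let $\nu=\lfloor\theta\gamma m\rfloor$ for a small absolute constant $\theta\le1/4$. For $J\subset\{1,\dots,N\}$, put
$$V_J=V_0+\operatorname{span}\{v_j:j\in J\},\qquad Q_J=W^*(I-P_{V_J}).$$
Since $\gamma\log H\le\log K$ and $\gamma\log(1/\gamma)\le1$, the logarithm of the number of sets with $|J|\le\nu$ is at most
$$\theta\gamma m\log\frac{4eH}{\theta\gamma}\le\theta m\Big(\log K+1+\log\frac{4e}\theta\Big)\le\frac{m\log K}{256},$$
once $\theta$ is small enough. Each such $V_J$ has dimension at most $m/2$. By Lemma 2, except with probability $K^{-m/256}$,
$$\|Q_J\|^2>2^{-11}\rho^2m\quad\text{for all }|J|\le\nu.\tag{6}$$

**Step 3: construct a dual point.** Put $\zeta=\alpha\rho\sqrt{m/(\nu+1)}\le\alpha\rho/\sqrt{\theta\gamma}$. Start from $J=\emptyset$, and add an index $j$ whenever $\|Q_Jv_j\|>\zeta$. Each addition lowers $\|Q_J\|^2$ by
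$$\frac{\|Q_Jv_j\|^2}{\|(I-P_{V_J})v_j\|^2}>\zeta^2.$$
Since $\mathbf 1\in V_0$, the initial value is at most $\|W^*-u_1\mathbf 1^T\|^2\le\alpha^2\rho^2m=(\nu+1)\zeta^2$. The procedure therefore stops with $|J|\le\nu$.

For the final $Q=Q_J$, Lemma 1 gives $\sigma\sqrt d\,Q/(2\zeta)\in B(\tilde R)$. Also $\langle Q,W^*\rangle=\|Q\|^2$. By (6), every $W$ in (ii) has $\|W-W^*\|\le\|Q\|/2$. Therefore
$$18R(W)\ge\frac{\sigma\sqrt d}{2\zeta}\langle Q,W\rangle\ge\frac{\sigma\sqrt d}{4\zeta}\|Q\|^2\ge2^{-13}\alpha^{-1}\sigma\rho m\sqrt{\theta\gamma d}.\qquad∎$$

*Proof of Theorem 1.* Apply Lemma 3 to every $R_l$. Put $\bar W=W^*-u_1\mathbf 1^T$ and $\Gamma=c_0\alpha^{-1}\sigma\rho m\sqrt{\gamma d}$. Since $\|\bar W\|\le\alpha\rho\sqrt m$, concentration conditional on the labels gives
$$\|\Xi\|\le2\sigma\sqrt{md}\le2\rho\sqrt m,\qquad\langle\Xi,\bar W\rangle\le\Gamma/2,$$
except with probability $2e^{-c\gamma md/(\kappa\alpha^4)}$.

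Let $R_l\le R\le2R_l$. If (i) holds for $R_l$, then $\hat Z\in2B(R_l)$ gives $\kappa\|\Delta\|\ge\|\Xi-\hat Z\|\ge\sigma\sqrt{md}/10$, which suffices. The claim is also immediate if $\|\Delta\|>\rho\sqrt m/100$. In the remaining case, (ii), (4) and $\hat Z\mathbf 1=0$ give
$$\Gamma\le R(\hat W)=\langle\Xi-\mathcal G\Delta,\bar W+\Delta\rangle\le\frac\Gamma2+(\|\Xi\|+\kappa\|\bar W\|)\|\Delta\|\le\frac\Gamma2+3\kappa\alpha\rho\sqrt m\,\|\Delta\|.$$
Hence $\|\Delta\|\ge c_0\sigma\sqrt{\gamma md}/(6\kappa\alpha^2)$. ∎

### Proof of Proposition 2

For $S\in\mathcal F$, place $u\mathbf 1_S^T$ in the level of $S$, where it costs $\psi(|S|)\|u\|$. The empty set and the whole block cost nothing. In Construction B with $|S|>4t$, write $\mathbf 1_S$ as $|S|/(4t)$ times the average indicator of its subsets of size $4t$, and use that $\psi(x)/x$ is constant for $x\ge4t$. This proves the first claim, which implies the inclusion "$\subset$".

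Conversely, let $Z\mathbf 1=0$, and consider a path with vertices $(1),\dots,(b)$ and prefixes $S_j$. Summation by parts gives
$$\langle Z,W\rangle=\sum_{j<b}\langle Z\mathbf 1_{S_j},w_{(j)}-w_{(j+1)}\rangle.$$
The stated constraints therefore put $Z$ in every $B(\Omega_h)$. ∎

### Proof of Theorem 2

We work in one block of size $b\le2d$ and condition on its labels. Let $A_k$ be its nonempty groups, with sizes $m_k$. For a subset $S$, write $x_k=|S\cap A_k|$ and $x=|S|$. Let $U=\operatorname{span}\{u_k-u_1\}$.

If $Z\in\partial R(W^*)$, then $P_UZ\in\partial R(W^*)$ by (3) and $Z\mathbf 1=0$. So there is always a subgradient with columns in $U$.

**Lemma 4** *Let $Z_0\in\partial R(W^*)$ have columns in $U$, and let $\mathcal K$ be a set of groups such that*
$$\|Z_0\mathbf 1_S\|^2+\tau^2\sum_{k\in\mathcal K}x_k(1-x_k/m_k)\le\psi(x)^2\quad\text{for all }S.\tag{7}$$
*Then, conditionally on the labels,*
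$$\mathbb E\|\Delta\|^2\le C\kappa^2\Big(\|Z_0\|^2+\kappa\sigma^2Kd+\sigma^2d\sum_{k\notin\mathcal K}m_k\Big).$$

*Proof.* For any $Z\in\partial R(W^*)$, monotonicity of $\partial R$ and (4) give $\langle\Xi-\mathcal G\Delta-Z,\Delta\rangle\ge0$. Hence $\|\Delta\|\le\kappa\|\Xi-Z\|$.

Let $\Pi$ be the projector that centers a vector within each group of $\mathcal K$ and sets its other coordinates to zero. Then $W^*\Pi=0$, $\Pi\mathbf 1=0$, and the sum in (7) equals $\|\Pi\mathbf 1_S\|^2$. Let $\mathcal E$ be the event that $\|\Xi\Pi\mathbf 1_S\|\le\tau\|\Pi\mathbf 1_S\|$ for all $S$. Concentration gives $\Pr(\mathcal E^c)\le2^be^{-9d/2}\le e^{-3d}$.

On $\mathcal E$, take $Z=Z_0+(I-P_U)\Xi\Pi$. Its two terms have orthogonal column spaces, so (7) and Proposition 2 give $Z\in B(R)$. Since $\langle Z,W^*\rangle=\langle Z_0,W^*\rangle$, we have $Z\in\partial R(W^*)$. Now
$$\Xi-Z=\Xi(I-\Pi)+P_U\Xi\Pi-Z_0.$$
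The first term has expected squared norm $\sigma^2d\operatorname{tr}(I-\Pi)\le\sigma^2d(K+\sum_{k\notin\mathcal K}m_k)$. The second has expected squared norm at most $\kappa\sigma^2Kb$.

On $\mathcal E^c$, take $Z=Z_0$. By Cauchy–Schwarz, $\mathbb E[\|\Xi\|^2;\mathcal E^c]\le\sqrt3\,\sigma^2bd\,e^{-3d/2}\le C\sigma^2d$. ∎

*Proof of (a).* If $r=0$, then $H\le3$, and the least squares risk, at most $\kappa\sigma^2md$, suffices. Otherwise choose $Z_0\in\partial R(W^*)$ with columns in $U$. By Proposition 2, $B(R)$ is invariant under permutations of the block. Averaging over permutations within groups makes $Z_0$ constant on each group.

Given $S$, form a random set $S'$ by including each whole group $A_k$ independently with probability $x_k/m_k$. Then $Z_0\mathbf 1_S=\mathbb EZ_0\mathbf 1_{S'}$ and $\mathbb E|S'|=x$. Since $\psi^2$ is quadratic,
$$\|Z_0\mathbf 1_S\|^2\le\mathbb E\psi(|S'|)^2=\psi(x)^2-\frac{2K\tau^2}b\sum_km_kx_k(1-x_k/m_k).$$
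Thus (7) holds with $\mathcal K=\{k:m_k\ge b/(2K)\}$. Furthermore,
$$\|Z_0\|^2=\sum_k\|Z_0\mathbf 1_{A_k}\|^2/m_k\le2K^2\tau^2.$$
Chebyshev's inequality gives $\Pr(m_k<b/(2K))\le4K/b$, so $\mathbb E\sum_{k\notin\mathcal K}m_k\le2K$. By Lemma 4, each block has risk at most $C\kappa^3K^2\sigma^2d$. There are at most $m/r$ blocks, and $1/r\le1/m+1/d+C/\log(2H)$. ∎

*Proof of (b).* For $K<1536$, the claim follows from (a). If $t=0$, then $\gamma\ge1/9$ or $K>\min(m,d)$, and least squares suffices. So let $K\ge1536$ and $t\ge1$, and recall that $Kt\le b<2Kt$.

**Step 1: typical labels.** Call the block *good* if $\sum_km_k^2\le2b^2/K$ and every nonempty group has $m_k\ge768t/K$.

The variable $\sum_km_k^2-b^2/K$ is nonnegative with mean at most $b$, so the first condition fails with probability at most $1/t$. The second is automatic if $K\ge768t$. Otherwise, since $768t/K\le t/2$, a Chernoff bound shows that it fails with probability at most $Ke^{-t/8}\le768te^{-t/8}$. Hence a block is bad with probability at most $C/t$.

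For a bad block, use Lemma 4 with $\mathcal K=\emptyset$ and $\|Z_0\|^2\le b\psi(1)^2\le2b\tau^2$. Bad labelings then contribute at most $C\kappa^3\sigma^2bd/t\le C\kappa^3\sigma^2Kd$ to the risk of the block.

**Step 2: a weighted median.** In a good block, let $\omega\in\mathbb R^K$ be the probability vector proportional to $(\psi(m_k))_k$, with zeros for empty groups. We have $\lambda^2x^2\le\psi(x)^2\le\lambda^2(5x^2/4+tx)$ and $tb\le b^2/K$. It follows that $\|\omega\|^2\le6/K$.

Up to a similarity, the centers are the standard basis vectors $e_k$ of $\mathbb R^K$. Choose a minimizer $\pi$ of $F(\pi)=\sum_k\omega_k\|e_k-\pi\|$ over $\mathbb R^K$. We may take $\pi$ in the simplex, because projection onto it increases none of the distances. With $s=\|\pi\|$, we have $\|e_k-\pi\|^2=1+s^2-2\pi_k\le1+s^2$, so
$$1=F(0)\ge F(\pi)\ge\frac{1+s^2-2s\|\omega\|}{\sqrt{1+s^2}}.$$
Using $\sqrt{1+s^2}\le1+s^2/2$, we obtain $s\le4\|\omega\|$, and so $s^2\le96/K\le1/16$. In particular $\|e_k-\pi\|\ge1/2$, and $F$ is differentiable at $\pi$. Also $\langle e_k-\pi,e_{k'}-\pi\rangle\le s^2$ for $k\ne k'$.

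Put $u_0=\sum_k\pi_ku_k$ and $\hat u_k=(u_k-u_0)/\|u_k-u_0\|\in U$. Stationarity and the preceding bounds give
$$\sum_k\psi(m_k)\hat u_k=0,\qquad\langle\hat u_k,\hat u_{k'}\rangle\le384/K\quad(k\ne k').\tag{8}$$

**Step 3: the subgradient.** Let $\bar m_k=\min(m_k,4t)$, and let $Z_0$ have the column
$$z_k=\frac{\psi(m_k)}{m_k}\hat u_k=\lambda\sqrt{1+t/\bar m_k}\;\hat u_k$$
throughout $A_k$. In a good block, $1+t/\bar m_k\le1+K/768\le K/384$. By (8), $Z_0\mathbf 1=0$ and $\langle z_k,z_{k'}\rangle\le\lambda^2$ for $k\ne k'$. Therefore
$$\|Z_0\mathbf 1_S\|^2\le\lambda^2\Big(x^2+t\sum_kx_k^2/\bar m_k\Big).$$
Take $\mathcal K=\{k:m_k\le4t\}$. Since $\tau^2=\lambda^2t$, the left side of (7) is at most
$$\lambda^2\Big(x^2+t\sum_{k\in\mathcal K}x_k+t\sum_{k\notin\mathcal K}\frac{x_k^2}{4t}\Big)\le\psi(x)^2.$$
Thus (7) holds and $Z_0\in B(R)$. By Proposition 2 and subadditivity,
$$\langle Z_0,W^*\rangle=\sum_k\psi(m_k)\|u_k-u_0\|\ge R(W^*),$$
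so $Z_0\in\partial R(W^*)$.

**Step 4: the risk.** We have $\|Z_0\|^2\le\lambda^2(5b/4+tK)\le4K\tau^2$. If $m_k>4t$, then $m_k-b/K>m_k/2$, which gives $m_k\le(m_k-b/K)^2/t$. Hence $\mathbb E\sum_{k:m_k>4t}m_k\le b/t\le2K$.

By Lemma 4 and Step 1, each block has risk at most $C\kappa^3\sigma^2Kd$. There are at most $m/(Kt)$ blocks, and $1/t\le C(\gamma+K/m+K/d)$. ∎

### Proof of Theorem 3

Put $Y=W^*+\Xi$, so that $\hat Z=Y-\hat W$. Let $A=\{i:\ell_i=1\}$. Except with probability $e^{-cm}$, we have $m/4\le|A|\le3m/4$, which we now assume. Let $P$ project onto $\operatorname{span}\{\mathbf 1,\mathbf 1_A\}$, and let $p$ be a unit vector in this plane orthogonal to $\mathbf 1$. Write $\operatorname{cut}_h(S)$ for the total weight of the edges leaving $S$ in level $h$.

*Proof of (a).* We first show that, almost surely, correct fusion implies
$$\|\hat Z\mathbf 1_A\|\ge\min_h\operatorname{cut}_h(A).\tag{9}$$
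Suppose that $\hat W=u\mathbf 1^T+v\mathbf 1_A^T$ with $v\ne0$. Take an optimal decomposition of $v\mathbf 1_A^T$ and project all its columns onto the line through $v$. This gives an optimal decomposition $W_h=v\phi_h^T$ with $\sum_h\phi_h=\mathbf 1_A$.

Write $\phi_h$ as a constant vector plus $\sum_S\beta_{h,S}\mathbf 1_S$, where $S$ runs over its nontrivial upper level sets and $\beta_{h,S}>0$. By (4),
$$\sum_{h,S}\beta_{h,S}\langle\hat Z\mathbf 1_S,v\rangle=R(\hat W)=\|v\|\sum_{h,S}\beta_{h,S}\operatorname{cut}_h(S).$$
By (3), $\|\hat Z\mathbf 1_S\|\le\operatorname{cut}_h(S)$. Equality must therefore hold term by term, so each $\hat Z\mathbf 1_S$ is a multiple of $v$.

Since $p$ lies in the span of $\mathbf 1$ and these $\mathbf 1_S$, both $\hat Zp$ and $Yp$ are multiples of $v$. So is $Yq=\hat Zq$ for $q=(I-P)\mathbf 1_S$. But for each fixed $S$ with $q\ne0$, the vectors $Yp$ and $Yq$ are independent nondegenerate Gaussians given the labels. As $d\ge2$, they are almost surely not collinear.

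There are finitely many sets $S$, so almost surely every level set that occurs is $A$ or its complement. Then $\phi_h$ is $\beta_h\mathbf 1_A$ plus a constant vector, with $\sum_h\beta_h=1$. Thus $\langle\hat Z\mathbf 1_A,v\rangle=\|v\|\sum_h|\beta_h|\operatorname{cut}_h(A)$, which proves (9).

Now apply Lemma 3 to each of the $H$ single-level penalties $\Omega_h$, with $\gamma=\alpha=\kappa=1$. Put $\eta=\min(c_0,1/10)\,\sigma\sqrt{md}$. Since $P$ has rank two and $m\ge C$, we may also assume $\|\Xi P\|\le\eta/4$. The total excluded probability is at most $He^{-cm}$.

Consider a level attaining the minimum in (9). Alternative (i) gives $\|\Delta\|\ge\eta$. Alternative (ii) at $W=W^*$ gives $\operatorname{cut}_h(A)\ge c_0\sigma m\sqrt d$, and then (9) gives $\|\hat Zp\|=\|\hat ZP\|\ge\eta$. Correct fusion implies $\Delta=\Xi P-\hat ZP$, so in either case both $\|\Delta\|$ and $\|\hat Zp\|$ are at least $3\eta/4$.

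Finally, $\langle\hat Zp,\hat Wp\rangle=R(\hat W)\ge0$. Hence
$$3\eta/4\le\|\hat Zp\|\le\|Yp\|\le\rho\sqrt m+\eta/4,$$
and $\rho\ge c\sigma\sqrt d$. ∎

*Proof of (b).* Use one block containing all tasks, one path for each nonempty proper subset, and
$$\psi(x)^2=\mu^2x(m-x)/m,\qquad\mu=8\sigma\sqrt{d+m\log m}.$$
Let $v=Yp/\|Yp\|$, which is independent of $\Xi(I-P)$ given the labels. Standard Gaussian bounds give, with probability at least $1-C/m$,
$$\|\Xi\|_{\rm op}^2\le\sigma^2(\sqrt d+2\sqrt m)^2\le\mu^2/2,\qquad\|(I-P)\Xi^Tv\|_\infty\le2\sigma\sqrt{\log m}.$$
The assumed separation then gives $\|Yp\|\ge\rho\sqrt m/3-\|\Xi\|_{\rm op}>\mu$.

Set $Z=\mu vp^T+\Xi(I-P)$. For a set $S$ and $q=(I-P)\mathbf 1_S$, direct computation gives $\|q\|_1=2\|q\|^2$ and $\langle p,\mathbf 1_S\rangle^2+\|q\|^2=|S|(m-|S|)/m\le m/4$. Therefore
$$\|Z\mathbf 1_S\|^2\le\mu^2\langle p,\mathbf 1_S\rangle^2+\big(4\mu\sigma\sqrt{m\log m}+\mu^2/2\big)\|q\|^2\le\psi(|S|)^2.$$
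By Proposition 2, $Z\in B(R)$ and $R(vp^T)\le\mu=\langle Z,vp^T\rangle$. Thus $Z$ is a subgradient of $R$ at
$$Y-Z=Y\mathbf 1\mathbf 1^T/m+(\|Yp\|-\mu)vp^T.$$
By (4) and strict convexity, this matrix is $\hat W$, and it fuses correctly. ∎
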